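\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\MMD}{\mathrm{MMD}}

\title{On the Global Convergence Rate of the Symmetric Sinkhorn Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The symmetric Sinkhorn iteration, or Ruiz scaling, repeatedly replaces a kernel by the geometric mean of its row and column normalizations. It has long been observed to converge in a few steps, however small the entropic regularization. The existing guarantees are either local or degenerate with the regularization. This note closes the gap by comparing reweighted measures through their kernel mean embeddings, a comparison resembling one in a recent analysis of drifting models.
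There are three main results. First, for every nonnegative positive definite kernel and every marginal, each step at least halves the Kullback--Leibler divergence from the optimal plan, and the factor $1/2$ is optimal. Second, for $n\times n$ kernel matrices, the worst-case number of steps needed to bring every row sum within $\delta\le(10\log n)^{-2}$ of one is of exact order $\log(1/\delta)+\log n/\log(2+\log n/\log(1/\delta))$. Third, for an arbitrary symmetric kernel, one spectral quantity determines the best uniform rate up to a factor two in the number of steps. This gives a rate independent of the regularization for every power of the distance on a doubling space.
\end{abstract}

\section{Introduction}
Rescaling a symmetric kernel to have a prescribed marginal is a basic numerical task. It yields the debiasing terms of the Sinkhorn divergence \citep{feydy2019}, doubly stochastic affinities for clustering and manifold learning \citep{zass2005,landa2021}, and mass-preserving smoothing operators \citep{kessler2025}. The usual solver is the geometric mean iteration of \citet{ruiz2001}. \citet{feydy2019} report that about three steps suffice in practice, whereas the alternating Sinkhorn algorithm slows down severely as the regularization $\tau$ decreases. To our knowledge, it has remained open whether the symmetric iteration has a global rate independent of $\tau$ and of the marginal. We show that it does.

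Our question is suggested by the Sinkhorn Proxy of \citet{gretton2026}. They observe that one geometric mean normalization amounts to applying the original kernel to \emph{reweighted measures}. They then prove that the resulting drift is consistent, using the injectivity of the kernel mean embedding on these measures. In Section~\ref{sec:perspective} a similar comparison of reweighted measures arises at every step, and in quantitative form. The Maximum Mean Discrepancy (MMD) between the current and the optimal reweighting appears in an exact identity, which bounds the error in the plan by the error in its marginal. The global rate follows.

In Section~\ref{sec:matrices} we turn to kernel matrices and to the error in the worst row, which is the usual stopping criterion in numerical linear algebra. An average error bound does not give the right answer here, and we use positive definiteness in a second way. Section~\ref{sec:extensions} removes the assumption of positive definiteness and gives applications to optimal transport. Proofs are in the appendices.

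{\bf Related work.} \citet{knight2014} prove that the iteration converges for matrices and compute its asymptotic rate, which is at most $1/2$ in the positive definite case. This does not say when the asymptotic regime begins. The closest non-asymptotic result is due to \citet{wormell2021}, for a variant of the iteration. They prove a fast rate in a small uniform neighbourhood of the solution, and a global rate governed by the worst-case contraction factor of Sinkhorn's algorithm, which tends to one as $\tau\to0$. For the alternating algorithm, the rates of \citet{chizat2024} degenerate polynomially in $\tau$ and require regular marginals. The logarithmic bound of \citet{he2025} requires a dense matrix; see also \citet{he2026} for global results on that algorithm.

Several of our ingredients have precedents. Proposition~\ref{prop:descent} is the symmetric form of a classical potential argument \citep{altschuler2017,leger2021}. For marginals of unit mass, the inequality implied by Proposition~\ref{prop:mmd} restates the convexity of the Sinkhorn negentropy, which \citet{feydy2019} also prove with reweighted measures. What is new there is its use to obtain a rate. The Hessian comparison in Appendix~\ref{app:general} is relative strong convexity in the sense of \citet{lu2018}. The quadratic form \eqref{eq:gamma} is the standard measure of how far a graph is from bipartite \citep{desai1994}.

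\section{A Reweighted Measure Perspective}\label{sec:perspective}

\subsection{The symmetric Sinkhorn iteration}
Let $\mu$ be a probability measure on a Polish space $\X$. A \emph{kernel} is a bounded, symmetric, measurable function $k:\X\times\X\to[0,\infty)$ with $k(x,x)>0$. It is \emph{positive definite} if all its Gram matrices are positive semidefinite. A \emph{reweighting} is a measure $b$ with a positive finite density with respect to $\mu$. We write $kb(x)=\int k(x,y)\,b(\dd y)$, and define
\[
\pi_b=k\cdot(b\otimes b),\qquad \nu_b=(kb)\cdot b,\qquad r_b=\frac{\dd\nu_b}{\dd\mu},\qquad P_b(x,\dd y)=\frac{k(x,y)\,b(\dd y)}{kb(x)}.
\]
Thus $\pi_b$ is a symmetric plan with marginal $\nu_b$ and row sums $r_b$, and the Markov operator $P_b$ is self-adjoint on $L^2(\nu_b)$. We denote the mass of the plan by $|\pi_b|$.

The task is to find a reweighting $a$ with $\nu_a=\mu$. The symmetric Sinkhorn iteration is
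\begin{equation}\label{eq:iter}
b_{t+1}=r_t^{-1/2}\,b_t,\qquad\text{so that}\qquad \pi_{t+1}(\dd x,\dd y)=\frac{\pi_t(\dd x,\dd y)}{\sqrt{r_t(x)\,r_t(y)}},
\end{equation}
where a subscript $t$ stands for $b_t$. For $b_0=\mu$, the first iterate $b_1=(k\mu)^{-1/2}\mu$ is the reweighted model distribution of \citet{gretton2026}.

We assume that a solution $a$ exists, and call $b$ \emph{admissible} if $|\pi_b|<\infty$ and $\log(\dd b/\dd a)\in L^1(\mu)$. This covers the two cases of interest.
\begin{itemize}
\item If $\mu$ has finite support, then $|\pi_b|-2\int\log(\dd b/\dd\mu)\,\dd\mu$ is coercive in $\log b$, because $k(x,x)>0$. Its minimizer is a solution, and every reweighting is admissible.
\item Let $k=e^{-c/\tau}$ for a symmetric cost $0\le c\in L^1(\mu\otimes\mu)$. Let $\OT_\tau(\mu,\mu)$ be the minimum of $\int c\,\dd\pi+\tau\KL(\pi\|\mu\otimes\mu)$ over couplings of $\mu$ with itself. The minimizer is unique and has density $e^{(f(x)+g(y)-c(x,y))/\tau}$ with $f,g\in L^1(\mu)$ \citep[Section 4]{nutz2022}. By uniqueness it is symmetric, so we may take $g=f$. Then $a=e^{f/\tau}\mu$ is a solution and $b_0=\mu$ is admissible.
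\end{itemize}

\subsection{Error in the plan and error in the marginal}
Let $\omega(z)=z-1-\log z\ge0$. For equivalent finite measures, set $\KL(\alpha\|\beta)=\int\omega(\dd\beta/\dd\alpha)\,\dd\alpha$. For admissible $b=e^\psi a$, we consider
\begin{align}
F(b)&=\KL(\pi_a\|\pi_b)=|\pi_b|-1-2\int\psi\,\dd\mu,\label{eq:F}\\
G(b)&=\KL(\mu\|\nu_b)=|\pi_b|-1-\int\log r_b\,\dd\mu.\label{eq:G}
\end{align}
One step removes at least the marginal error $G$ from the plan error $F$.

\begin{prop}[Descent]\label{prop:descent}
If $b_t$ is admissible, then so is $b_{t+1}$. Moreover $|\pi_{t+1}|\le1$ and $F(b_{t+1})\le F(b_t)-G(b_t)$.
\end{prop}

For transport between two different measures, $G$ can be tiny while $F$ is large. The next identity rules this out in the symmetric problem.

\begin{prop}[MMD identity]\label{prop:mmd}
Let $k$ be positive definite and let $b$ be admissible. Then $\MMD_k^2(a,b)=|\pi_a|-2\iint k\,\dd a\,\dd b+|\pi_b|$ is finite and nonnegative, and
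\[
2G(b)-F(b)=\MMD_k^2(a,b)+2\int\omega\Big(\frac{kb}{ka}\Big)\dd\mu.
\]
In particular, $F(b)\le2G(b)$.
\end{prop}

Since $G$ is computed from the row sums alone, this also gives a stopping certificate. Together, the two propositions yield our first main result. All three statements are proved in Appendix~\ref{app:halving}.

\begin{thm}[Global halving]\label{thm:half}
Let $k$ be positive definite. For every $\mu$, every admissible $b_0$ and every $t\ge0$,
\[
\KL(\pi_a\|\pi_{t+1})\le\tfrac12\,\KL(\pi_a\|\pi_t).
\]
If $k(x,y)>0$ for some $x\ne y$, then no smaller constant is valid for all $\mu$ and $b_0$.
\end{thm}

The theorem requires no lower bound on the kernel, and neither compact support nor regularity of $\mu$.

\subsection{Illustration: geometric mean vs alternating normalization}
\citet{gretton2026} use two distant atoms to show that a single geometric mean step barely moves mass between modes. The same example shows why this does no harm here. Let $\mu$ be uniform on $\{-R,R\}$, let $k(x,y)=e^{-|x-y|^2/\tau}$, and put $\epsilon=e^{-4R^2/\tau}$. The eigenvalues of $P_a$ are $1$ and $\lambda=(1-\epsilon)/(1+\epsilon)$.

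In the variable $\psi=\log(\dd b/\dd a)$, a half-step of the alternating algorithm is $\psi\mapsto-\log P_ae^\psi$, while \eqref{eq:iter} reads
\begin{equation}\label{eq:psi}
\psi\mapsto\tfrac12\big(\psi-\log P_ae^\psi\big).
\end{equation}
Near the solution, a full alternating step therefore multiplies the imbalance between the modes by $\lambda^2=1-O(\epsilon)$. A geometric mean step multiplies it by $(1-\lambda)/2=O(\epsilon)$. Each mode corrects its own row sums, and no mass has to cross the gap.

\section{Iteration Complexity for Kernel Matrices}\label{sec:matrices}

\subsection{The average row}
Let $\mathcal K_n$ be the set of $n\times n$ positive semidefinite matrices with nonnegative entries and unit diagonal. Take $k\in\mathcal K_n$, $\mu$ uniform on $\{1,\dots,n\}$, and $b_0=\mu$. The matrices $W_t=n\pi_t$ have row sums $r_t$, and \eqref{eq:iter} becomes
\[
W_{t+1}=\operatorname{diag}(r_t)^{-1/2}\,W_t\,\operatorname{diag}(r_t)^{-1/2}.
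\]
Let $T_1(n,\delta)$ be the least $t$ such that $\|r_s-1\|_{L^1(\mu)}\le\delta$ for all $s\ge t$ and all $k\in\mathcal K_n$. Define $T_\infty(n,\delta)$ in the same way, with the criterion $\|\log r_s\|_\infty\le\delta$.

\begin{prop}[Explicit bounds]\label{prop:explicit}
For $n\ge4$ and $0<\delta\le1/100$,
\[
T_1(n,\delta)\le\log_2\log n+2\log_2\frac1\delta+3,\qquad
T_\infty(n,\delta)\le\log_2\frac{6n\log n}{\delta^2}+1.
\]
Both quantities are at least $\log_2\log n+\log_2(1/\delta)-5$.
\end{prop}

The upper bounds are proved in Appendix~\ref{app:upper} and the lower bound in Appendix~\ref{app:lower}.

\subsection{Analysis of the worst row}
Proposition~\ref{prop:explicit} determines the order of $T_1$, but leaves the dependence of $T_\infty$ on $n$ between $\log\log n$ and $\log n$. In general, neither is correct.

\begin{thm}[Worst-row complexity]\label{thm:sup}
Let $n\ge4$, $0<\delta\le(10\log n)^{-2}$ and $\rho=\log n/\log(1/\delta)$. Up to absolute constant factors,
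\[
T_\infty(n,\delta)\asymp\log\frac1\delta+\frac{\log n}{\log(2+\rho)}.
\]
The upper bound holds for all $0<\delta\le1/100$.
\end{thm}

For example, $T_\infty\asymp\log n/\log\log n$ at $\delta=(10\log n)^{-2}$. We do not claim that the upper bound is sharp for larger $\delta$.

The idea of the proof is that a row keeps a large error only when most of its weight falls on rows with errors of the opposite sign. Positive definiteness forces those rows to carry much more mass. A long-lived error thus needs an expanding structure behind it, and $n$ rows leave only limited room for one. Appendix~\ref{app:upper} turns this into moment inequalities. The matching example, in Appendix~\ref{app:lower}, is a tree.

\section{Extensions}\label{sec:extensions}

\subsection{General kernels}
Many useful kernels are not positive definite. Examples are $e^{-\|x-y\|^p/\tau}$ with $p>2$, indicators of balls, and, in general, geodesic Gaussian kernels. For any kernel, let $\gamma(k)$ be the largest $\gamma\in[0,1]$ such that
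\begin{equation}\label{eq:gamma}
\iint\big(\varphi(x)+\varphi(y)\big)^2\,\dd\pi_b\ \ge\ 2\gamma\int\varphi^2\,\dd\nu_b
\end{equation}
for all finitely supported positive measures $b$ and all functions $\varphi$. The left side equals $2\langle\varphi,(I+P_b)\varphi\rangle_{\nu_b}$, so \eqref{eq:gamma} says that no $P_b$ has an eigenvalue below $\gamma-1$. In particular, $\gamma(k)=1$ exactly when $k$ is positive definite.

\begin{thm}[Characterization of uniform rates]\label{thm:general}
Let $\gamma=\gamma(k)$. For every $\mu$ and every admissible $b$, we have $\gamma F(b)\le2G(b)$. Hence, from every admissible $b_0$,
\[
\KL(\pi_a\|\pi_{t+1})\le(1-\gamma/2)\,\KL(\pi_a\|\pi_t).
\]
If $\gamma<1$, then no constant below $(1-\gamma/2)^2$ is valid for all $\mu$ and $b_0$.
\end{thm}

Thus the iteration contracts uniformly over all marginals if and only if $\gamma(k)>0$. The following criterion is easy to check. Both results are proved in Appendix~\ref{app:general}.

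\begin{prop}[Local kernels]\label{prop:cells}
Suppose that $\X$ is partitioned into cells such that, for every cell $C$,
\[
\inf_{C\times C}k\ge\kappa>0\qquad\text{and}\qquad\sum_{C'}\ \sup_{C\times C'}k\le\Gamma.
\]
Then $\gamma(k)\ge\kappa/(5\Gamma)$.
\end{prop}

\subsection{Applications}

\paragraph{Debiasing terms of the Sinkhorn divergence.}
Let $k=e^{-c/\tau}$ with $0\le c\in L^1(\mu\otimes\mu)$, and let $b_0=\mu$. The dual value at step $t$ is
\[
J_t=2\tau\int\log\frac{\dd b_t}{\dd\mu}\,\dd\mu-\tau\big(|\pi_t|-1\big).
\]
Since $\OT_\tau(\mu,\mu)=2\tau\int\log(\dd a/\dd\mu)\,\dd\mu$, equation \eqref{eq:F} gives $\OT_\tau(\mu,\mu)-J_t=\tau F(b_t)$. Also $J_0\ge0$, because $k\le1$. Therefore
\begin{equation}\label{eq:bits}
0\le\OT_\tau(\mu,\mu)-J_t\le\big(1-\gamma(k)/2\big)^t\,\OT_\tau(\mu,\mu).
\end{equation}
For the Euclidean costs $c=\|x-y\|^p$ with $0<p\le2$, the kernel is positive definite \citep{schoenberg1938}. The relative error after $t$ steps is then at most $2^{-t}$, for every $\tau$, in every dimension, and for every $\mu$ with a finite $p$th moment.

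\paragraph{Other costs and spaces.}
Let $c=\operatorname{dist}(x,y)^p$ with any $p>0$, and suppose that every ball of $\X$ is covered by $N$ balls of half its radius. This includes all norms on $\R^d$ and all compact Riemannian manifolds. Put $\ell=\tau^{1/p}$, choose a maximal $\ell$-separated set of centres, and assign each point to a centre within distance $\ell$. The cells have diameter at most $2\ell$, so we may take $\kappa=e^{-2^p}$. The number of centres within $j\ell$ of a given one is bounded by a polynomial in $j$ depending only on $N$. Moreover $k\le e^{-(j-2)_+^p}$ between cells whose centres are at least $j\ell$ apart. Hence $\Gamma$ is bounded in terms of $N$ and $p$, and the rate in \eqref{eq:bits} depends on neither $\tau$ nor $\mu$.

\paragraph{Sinkhorn drifting.}
The repulsive part of the Sinkhorn drift \citep{pinghe2026,gretton2026} is determined by the conditional mean $m_a(x)=\int y\,P_a(x,\dd y)$. Let $m_t$ be the same quantity for $b_t$, and let $\mu$ be supported in a subset of $\R^d$ of diameter $R$. The chain rule gives $F(b)=G(b)+\int\KL(P_a(x,\cdot)\|P_b(x,\cdot))\,\mu(\dd x)$. For the Gaussian kernel, Pinsker's inequality and Theorem~\ref{thm:half} then yield
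\[
\int\|m_t-m_a\|^2\,\dd\mu\le2^{-t-1}R^2F(b_0).
\]
Our results do not address the attractive part, which involves transport between two different measures.

\begin{thebibliography}{99}
\bibitem[Altschuler et al.(2017)]{altschuler2017} Altschuler, J., Weed, J., and Rigollet, P. (2017). Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. \emph{NeurIPS}.
\bibitem[Chizat et al.(2024)]{chizat2024} Chizat, L., Delalande, A., and Va\v{s}kevi\v{c}ius, T. (2024). Sharper exponential convergence rates for Sinkhorn's algorithm in continuous settings. arXiv:2407.01202.
\bibitem[Desai and Rao(1994)]{desai1994} Desai, M. and Rao, V. (1994). A characterization of the smallest eigenvalue of a graph. \emph{J. Graph Theory}, 18.
\bibitem[Feydy et al.(2019)]{feydy2019} Feydy, J., S\'ejourn\'e, T., Vialard, F.-X., Amari, S., Trouv\'e, A., and Peyr\'e, G. (2019). Interpolating between optimal transport and MMD using Sinkhorn divergences. \emph{AISTATS}.
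\bibitem[Gretton et al.(2026)]{gretton2026} Gretton, A., Wenliang, L. K., Galashov, A., Thornton, J., De Bortoli, V., and Doucet, A. (2026). On the Wasserstein gradient flow interpretation of drifting models. arXiv:2605.05118.
\bibitem[He(2025)]{he2025} He, K. (2025). Phase transition of the Sinkhorn--Knopp algorithm. arXiv preprint.
\bibitem[He(2026)]{he2026} He, K. (2026). Global Sinkhorn convergence and spectral stability of matrix scaling. arXiv:2611.08963.
\bibitem[He et al.(2026)]{pinghe2026} He, P., Khangaonkar, O., Pirsiavash, H., Bai, Y., and Kolouri, S. (2026). Sinkhorn-drifting generative models. arXiv:2603.12366.
\bibitem[Kessler et al.(2025)]{kessler2025} Kessler, N., Magnet, R., and Feydy, J. (2025). Sinkhorn normalization of diffusion kernels. arXiv:2507.06161.
\bibitem[Knight et al.(2014)]{knight2014} Knight, P. A., Ruiz, D., and U\c{c}ar, B. (2014). A symmetry preserving algorithm for matrix scaling. \emph{SIAM J. Matrix Anal. Appl.}, 35.
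\bibitem[Landa et al.(2021)]{landa2021} Landa, B., Coifman, R. R., and Kluger, Y. (2021). Doubly stochastic normalization of the Gaussian kernel is robust to heteroskedastic noise. \emph{SIAM J. Math. Data Sci.}, 3.
\bibitem[L\'eger(2021)]{leger2021} L\'eger, F. (2021). A gradient descent perspective on Sinkhorn. \emph{Appl. Math. Optim.}, 84.
\bibitem[Lu et al.(2018)]{lu2018} Lu, H., Freund, R. M., and Nesterov, Y. (2018). Relatively smooth convex optimization by first-order methods, and applications. \emph{SIAM J. Optim.}, 28.
\bibitem[Nutz(2022)]{nutz2022} Nutz, M. (2022). \emph{Introduction to Entropic Optimal Transport}. Lecture notes, Columbia University.
\bibitem[Rockafellar(1970)]{rock1970} Rockafellar, R. T. (1970). \emph{Convex Analysis}. Princeton University Press.
\bibitem[Ruiz(2001)]{ruiz2001} Ruiz, D. (2001). A scaling algorithm to equilibrate both rows and columns norms in matrices. Report RAL-TR-2001-034.
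\bibitem[Schoenberg(1938)]{schoenberg1938} Schoenberg, I. J. (1938). Metric spaces and positive definite functions. \emph{Trans. Amer. Math. Soc.}, 44.
\bibitem[Wormell and Reich(2021)]{wormell2021} Wormell, C. L. and Reich, S. (2021). Spectral convergence of diffusion maps: improved error bounds and an alternative normalization. \emph{SIAM J. Numer. Anal.}, 59.
\bibitem[Zass and Shashua(2005)]{zass2005} Zass, R. and Shashua, A. (2005). A unifying approach to hard and probabilistic clustering. \emph{ICCV}.
\end{thebibliography}

\appendix

\section{Global halving for positive definite kernels}\label{app:halving}

Write $b=ua$ with $u=e^\psi$, and $P=P_a$. Then $kb/ka=Pu$ and $r_b=u\,Pu$. For admissible $b$, we have $\int r_b\,\dd\mu=|\pi_b|<\infty$, and Jensen's inequality gives $\psi+P\psi\le\log r_b\le r_b$. Since $P$ preserves $\mu$, it follows that $\log r_b\in L^1(\mu)$, so \eqref{eq:G} is well defined.

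We will need the fact that \eqref{eq:gamma} extends to every $\sigma$-finite $b$ with $|\pi_b|<\infty$ and every bounded measurable $\varphi$. If $b$ is a probability measure, apply \eqref{eq:gamma} to the empirical measure of $N$ independent samples from $b$ and take expectations. The diagonal terms contribute $O(1/N)$, and we let $N\to\infty$. The general case follows by homogeneity, restriction to sets of finite measure, and dominated convergence. For positive definite $k$, this shows that $\iint k\,\dd\sigma\,\dd\sigma\ge0$ for all finite signed measures $\sigma$.

\begin{proof}[Proof of Proposition~\ref{prop:descent}]
By the inequality of arithmetic and geometric means,
\[
|\pi_{t+1}|\le\iint\frac12\Big(\frac1{r_t(x)}+\frac1{r_t(y)}\Big)\dd\pi_t=\int\frac{\dd\nu_t}{r_t}=1.
\]
Also $\psi_{t+1}=\psi_t-\frac12\log r_t\in L^1(\mu)$, so $b_{t+1}$ is admissible. By \eqref{eq:F} and \eqref{eq:G},
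\[
F(b_t)-F(b_{t+1})=|\pi_t|-|\pi_{t+1}|-\int\log r_t\,\dd\mu\ge G(b_t).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mmd}]
The inequality $2\iint k\,\dd a\,\dd b\le|\pi_a|+|\pi_b|$ holds for finite measures. It extends to $a$ and $b$ by monotone convergence, so the squared MMD is finite and nonnegative. Since $\iint k\,\dd a\,\dd b=\int Pu\,\dd\mu$, we have
\begin{align*}
\MMD_k^2(a,b)&=1-2\int Pu\,\dd\mu+|\pi_b|,\\
2\int\omega(Pu)\,\dd\mu&=2\int Pu\,\dd\mu-2-2\int\log Pu\,\dd\mu.
\end{align*}
The sum is $|\pi_b|-1-2\int\log Pu\,\dd\mu$. This equals $2G(b)-F(b)$, because $\log r_b=\psi+\log Pu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:half}]
The two propositions give $F(b_{t+1})\le F(b_t)-G(b_t)\le F(b_t)/2$.

For optimality, let $\mu$ be uniform on $\{x,y\}$ and take $b_0=s\delta_x+\delta_y$ with $s\to0$. Then $kb_0$ has a positive limit at both points, so $b_1(\{x\})\asymp\sqrt s$ and $b_1(\{y\})\asymp1$. By \eqref{eq:F}, $F(b_0)=\log(1/s)+O(1)$ and $F(b_1)=\frac12\log(1/s)+O(1)$.
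\end{proof}

\section{Upper bounds for kernel matrices}\label{app:upper}

Throughout this appendix, $k\in\mathcal K_n$ and $L_t=\log r_t$. For a reweighting $b$, we abbreviate $P=P_b$, $\nu=\nu_b$, $r=r_b$ and $L=\log r$. A prime denotes the next iterate. Positive definiteness gives $0\le P\le I$ as operators on $L^2(\nu)$.

For $\sigma\in[0,1]$, the reweighting $b^\sigma=e^{-\sigma L/2}b$ has row sums $r_{b^\sigma}=e^{(1-\sigma/2)L}\,Pe^{-\sigma L/2}$. Hence
\begin{equation}\label{eq:mono}
\|\log r_{b^\sigma}\|_\infty\le\|L\|_\infty.
\end{equation}
Taking $\sigma=1$ shows that $\|L_t\|_\infty$ is non-increasing. The entries of $k$ lie in $[0,1]$, so $1/n\le r_0\le1$ and $\|L_0\|_\infty\le\log n$.

\subsection{The explicit bounds}
\begin{proof}[Proof of the upper bounds in Proposition~\ref{prop:explicit}]
We have $G(b_0)\le\log n$. By Propositions~\ref{prop:descent} and~\ref{prop:mmd} and Theorem~\ref{thm:half},
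\[
G(b_t)\le F(b_t)\le2^{1-t}\log n.
\]
The pointwise form of Pinsker's inequality is $(z-1)^2\le\frac13(2+4z)\,\omega(z)$. For $t\ge1$ we have $\int r_t\,\dd\mu\le1$, so Cauchy--Schwarz gives $\|r_t-1\|_{L^1(\mu)}^2\le2G(b_t)\le2^{2-t}\log n$. This bounds $T_1$. If $|L_t(x)|>\delta$ for some $x$, then $\omega(r_t(x))>\delta^2/3$, and so $G(b_t)>\delta^2/(3n)$. This bounds $T_\infty$.
\end{proof}

\subsection{A consequence of positive definiteness}
The following lemma, a form of the Schur test, drives both stages of the proof of Theorem~\ref{thm:sup}.

\begin{lem}\label{lem:thin}
Let $q\ge0$, $s>0$ and $E=\{q>0,\ Pq\le sq\}$. For every function $w$,
\[
\int_E(Pw)^2\,\dd\nu\le s\int w^2\,\dd\nu.
\]
\end{lem}
\begin{proof}
Put $\varphi=1_E\,Pw$. For $x,y\in E$,
\[
2\varphi(x)\varphi(y)\le\varphi(x)^2\,\frac{q(y)}{q(x)}+\varphi(y)^2\,\frac{q(x)}{q(y)}.
\]
Integrating against $\pi_b$ gives $\langle\varphi,P\varphi\rangle\le s\|\varphi\|^2$ in $L^2(\nu)$. Since $P\ge0$, we can apply Cauchy--Schwarz to the form $\langle\cdot,P\,\cdot\rangle$:
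\[
\|\varphi\|^2=\langle\varphi,Pw\rangle\le\langle\varphi,P\varphi\rangle^{1/2}\langle w,Pw\rangle^{1/2}\le\sqrt s\,\|\varphi\|\,\|w\|.\qedhere
\]
\end{proof}

\subsection{Large errors}
\begin{lem}\label{lem:large}
There is an absolute constant $C$ with the following property. If $\Lambda\ge9$ and $\|L_t\|_\infty\le4\Lambda$, then $\|L_{t+s}\|_\infty\le2\Lambda$ for all $s\ge C(1+\Lambda^{-1}\log n)$.
\end{lem}
\begin{proof}
Set $m=3+\Lambda^{-1}\log n$ and $\alpha=(m+1)/(2m)\in[1/2,2/3]$. Define
\[
N_\pm=\int r^{\pm m}\,\dd\nu=\int r^{1\pm m}\,\dd\mu,\qquad M=\max(N_+,N_-).
\]
Let $q=r^{-1/2}$ and $v=Pq$, so that $r'=v/q$ and $\dd\mu=q^2\,\dd\nu$. By H\"older's inequality and the contractivity of $P$ on $L^{2m}(\nu)$,
\begin{equation}\label{eq:plus}
N_+'=\int v^{m+1}q^{1-m}\,\dd\nu\le N_-^\alpha N_+^{1-\alpha}\le(N_-M)^{1/2}.
\end{equation}
Jensen's inequality gives $v^{-m}\le P(q^{-m})$. Hence, for any set $E$,
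\[
\int_E(r')^{1-m}\,\dd\mu=\int_Eq^{m+1}v^{1-m}\,\dd\nu\le N_-^\alpha\Big(\int_E\big(P(q^{-m})\big)^2\,\dd\nu\Big)^{1-\alpha}.
\]
Taking $E$ to be the whole space gives $N_-'\le M$. With \eqref{eq:plus}, this shows that $M$ is non-increasing.

Now take $E=\{r'\le e^{-\Lambda}\}=\{Pq\le e^{-\Lambda}q\}$. Lemma~\ref{lem:thin} bounds the last integral by $e^{-\Lambda}N_+$. Off $E$, we have $(r')^{1-m}\le e^{(m-1)\Lambda}$. Therefore
\begin{equation}\label{eq:minus}
N_-'\le e^{(m-1)\Lambda}+e^{-\Lambda/3}M.
\end{equation}
Suppose that $M\ge e^{m\Lambda}$. Since $\Lambda\ge9$, the right side of \eqref{eq:minus} is at most $e^{-\Lambda/4}M$. As $M'\le M$, this bounds both $N_-'$ and $N_-''$. Then \eqref{eq:plus} gives $N_+''\le e^{-\Lambda/8}M$, and so $M''\le e^{-\Lambda/8}M$.

At time $t$ we have $M\le e^{4(m+1)\Lambda}$. Thus $M\le e^{m\Lambda}$ after $O(m)$ further steps. Every point has $\mu$-mass $1/n$, so from then on
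\[
(m-1)\|L\|_\infty\le m\Lambda+\log n=(2m-3)\Lambda.\qedhere
\]
\end{proof}

\subsection{Small errors}
Interpolation between $L^2$ and $L^\infty$ would give the next inequality with the constant $1/4$. The decay in $p$ is the source of the denominator in Theorem~\ref{thm:sup}.

\begin{lem}\label{lem:lp}
There is an absolute constant $p_0\ge2$ such that, for all $p\ge p_0$ and all $\varphi$,
\[
\int\Big|\frac{\varphi-P\varphi}2\Big|^p\dd\nu\le p^{-1/9}\int|\varphi|^p\,\dd\nu.
\]
\end{lem}
\begin{proof}
Assume $\int|\varphi|^p\,\dd\nu=1$. Put $s=1/(2\sqrt p)$, $g=P|\varphi|$ and $\zeta=(\varphi-P\varphi)/2$. Let $\varphi_\pm$ be the positive and negative parts of $\varphi$, and set
\[
E_\pm=\{\varphi_\pm>0,\ P\varphi_\pm\le s\varphi_\pm\},\qquad E=E_+\cup E_-.
\]
At a point outside $E$ where $\varphi\ge0$, we have $P\varphi_+\ge s\varphi$, and so
\[
-g\le\varphi-P\varphi=\varphi+g-2P\varphi_+\le(1-2s)\varphi+g.
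\]
The case $\varphi\le0$ is symmetric. Thus $|\zeta|\le(1-s)\max(|\varphi|,g)$ outside $E$, and
\[
\int_{E^c}|\zeta|^p\,\dd\nu\le2(1-s)^p\le2e^{-\sqrt p/2}.
\]
On $E$ we use $|\zeta|\le(|\varphi|+g)/2$. By Jensen's inequality and Lemma~\ref{lem:thin}, applied with $q=\varphi_+$ and with $q=\varphi_-$,
\[
\int_Eg^p\,\dd\nu\le\int_E\big(P|\varphi|^{p/2}\big)^2\,\dd\nu\le2s=p^{-1/2}.
\]
Minkowski's inequality, and the bound $(1+e^{-x})/2\le e^{-x/4}$ for $0\le x\le2$, now give
\[
\int_E|\zeta|^p\,\dd\nu\le\Big(\frac{1+p^{-1/(2p)}}2\Big)^p\le p^{-1/8}.
\]
Finally, $p^{-1/8}+2e^{-\sqrt p/2}\le p^{-1/9}$ for large $p$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:sup}]
Let $\rho_0$ be a large absolute constant. If $\rho\le\rho_0$, Proposition~\ref{prop:explicit} gives $T_\infty=O(\log(1/\delta))$. Suppose now that $\rho>\rho_0$, and set $p=\sqrt\rho$ and $\Lambda_1=(\log p)/36$. We choose $\rho_0$ so that $p\ge p_0$ and $\Lambda_1\ge18$. Note that $\Lambda_1\le p\le\rho\le\log n$.

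Let $J\ge0$ be the least integer with $2^{J+1}\Lambda_1\ge\log n$. Apply Lemma~\ref{lem:large} with $\Lambda=2^{j-1}\Lambda_1$ for $j=J,J-1,\dots,0$. Each such $\Lambda$ is at most $\log n$, so stage $j$ takes $O(2^{-j}\Lambda_1^{-1}\log n)$ steps. We obtain $\|L_{t_1}\|_\infty\le\Lambda_1$ at a time $t_1=O(\log n/\log\rho)$.

Since $\frac{\dd}{\dd\sigma}\log Pe^{-\sigma L/2}=-\frac12P_{b^\sigma}L$, each step can be written exactly as
\[
L'=\frac L2+\log Pe^{-L/2}=\int_0^1\frac{L-P_{b^\sigma}L}2\,\dd\sigma.
\]
From time $t_1$ on, \eqref{eq:mono} gives $e^{-\Lambda_1}\mu\le\nu_{b^\sigma}\le e^{\Lambda_1}\mu$. Apply Lemma~\ref{lem:lp} to each $P_{b^\sigma}$, and then Minkowski's inequality:
\[
\|L'\|_{L^p(\mu)}^p\le e^{2\Lambda_1}p^{-1/9}\|L\|_{L^p(\mu)}^p=p^{-1/18}\|L\|_{L^p(\mu)}^p.
\]
It follows that $\|L_{t_1+t}\|_\infty^p\le n\,p^{-t/18}\Lambda_1^p$. This is at most $\delta^p$ once
\[
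t\ge\frac{18}{\log p}\Big(\log n+p\log p+p\log\frac1\delta\Big).
\]
Each of the three terms in parentheses is at most $\log n$. Hence $T_\infty=O(\log n/\log\rho)$.
\end{proof}

\section{Lower bounds on synthetic examples}\label{app:lower}

Both examples have two classes of points. Suppose that each row of class 1 sums to $\alpha$ over class 1 and to $A$ over class 2. Suppose that each row of class 2 sums to $\beta$ over class 2 and to $B$ over class 1. Then $b_t$ is constant on each class. Let $z_t$ be the ratio of its value on class 1 to its value on class 2, and let $D_t$ be the logarithm of the corresponding ratio for $r_t$. We have
\begin{equation}\label{eq:two}
z_0=1,\qquad D_t=\log\frac{z_t(\alpha z_t+A)}{\beta+Bz_t},\qquad\log z_{t+1}=\log z_t-\frac{D_t}2.
\end{equation}
Padding the matrix with an identity block, to reach size $n$, does not affect this recursion.

\begin{proof}[Proof of the lower bound in Proposition~\ref{prop:explicit}]
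Let $h=\lfloor n/2\rfloor$. Take the Gram matrix of orthonormal vectors $e_1,\dots,e_h$ (class 1) and of $h$ copies of $h^{-1/2}\sum_ie_i$ (class 2). Then $\alpha=1$, $A=B=\sqrt h$ and $\beta=h$. So $D_t=\log(z_t/\sqrt h)$, and \eqref{eq:two} gives
\[
|D_t|=2^{-t-1}\log h\ge2^{-t}(\log n)/6.
\]
Each class has mass at least $1/3$. Hence either stopping criterion implies $|D_t|\le4\delta$, which forces $2^t\ge(\log n)/(24\delta)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:sup}]
Since $\delta\le1/100$, Proposition~\ref{prop:explicit} gives $T_\infty\ge\frac15\log_2(1/\delta)$. This suffices when $\rho<100$. For $\rho\ge100$, we show in addition that $T_\infty\ge\log n/(6\log\rho)$.

Set $B=\lceil\rho\rceil$, $A=B+1$ and $H=\lfloor\log n/\log(4A^2)\rfloor-1$. Take a rooted tree with all leaves at depth $H$. Its internal vertices have degree $4A^2$ at even depths (class 1) and degree $4AB$ at odd depths (class 2). The tree has at most $(4A^2)^{H+1}\le n$ vertices. Its adjacency matrix is $U+U^\top$, where $U_{xy}=1$ if $y$ is the parent of $x$. The matrix $U^\top U$ is diagonal with entries at most $4A^2$, so $\|U\|\le2A$. Therefore
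\[
k=I+\frac{U+U^\top}{4A}
\]
belongs to $\mathcal K_n$ after padding. By induction, $b_t$ at depths at most $H-t$, and $r_t$ at depths at most $H-t-1$, are constant on each class and obey \eqref{eq:two} with $\alpha=\beta=1$. Comparing the root with a child gives $\|L_t\|_\infty\ge|D_t|/2$ for $t\le H-2$.

The function $D(z)=\log\big(z(z+A)/(1+Bz)\big)$ vanishes at $z_*=(\sqrt5-1)/2>1/2$. On $[z_*,1]$,
\[
0<\frac{\dd D}{\dd\log z}=\frac z{z+A}+\frac1{1+Bz}\le\frac3B.
\]
Hence $z_t$ stays in $[z_*,1]$, and $D_{t+1}\ge\big(1-\frac3{2B}\big)D_t\ge e^{-3/B}D_t$. Also $D_0=\log\frac{B+2}{B+1}\ge\frac1{B+2}$.

Take $t=H-2$. Since $\log(4A^2)\ge6$, we have $3t/B\le\frac12\log(1/\delta)$. Moreover $2(B+2)\le3\rho<10\log n\le\delta^{-1/2}$. Thus
\[
\|L_{H-2}\|_\infty\ge\frac{\sqrt\delta}{2(B+2)}>\delta.
\]
Finally, $4A^2\le\rho^3$ and $\log n\ge\rho\ge100$, so
\[
T_\infty\ge H-1\ge\frac{\log n}{3\log\rho}-3\ge\frac{\log n}{6\log\rho}.\qedhere
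\]
\end{proof}

\section{Details for general kernels}\label{app:general}

We return to the notation $b=ua$, $u=e^\psi$ and $P=P_a$ of Appendix~\ref{app:halving}.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The contraction follows from $\gamma F\le2G$ and Proposition~\ref{prop:descent}. To prove that inequality, we may assume $\gamma>0$.

\emph{Simple functions.} Suppose that $\psi$ is constant on the sets $C_1,\dots,C_m$ of a finite partition, each of positive $\mu$-measure. Identify such functions with vectors $\xi\in\R^m$, and put
\[
\Phi(\xi)=\frac12\sum_{i,j}\pi_a(C_i\times C_j)\,e^{\xi_i+\xi_j}.
\]
Then $\partial_i\Phi(\xi)=\nu_{e^\xi a}(C_i)>0$. By the extension of \eqref{eq:gamma} in Appendix~\ref{app:halving},
\[
\varphi^\top\nabla^2\Phi(\xi)\varphi=\frac12\iint\big(\varphi(x)+\varphi(y)\big)^2\,\dd\pi_{e^\xi a}\ge\gamma\sum_i\partial_i\Phi(\xi)\,\varphi_i^2.
\]
So $\Phi$ is smooth and strictly convex on $\R^m$. Its gradient is therefore a bijection onto the interior of the domain of its conjugate $\Phi^*$, which is convex \citep[Theorem 26.5]{rock1970}. On this set, $\nabla^2\Phi^*(w)\preceq\gamma^{-1}\operatorname{diag}(1/w_i)$.

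Let $\bar\mu=\nabla\Phi(0)$ and $\bar\nu=\nabla\Phi(\psi)$, so that $\bar\mu_i=\mu(C_i)$ and $\bar\nu_i=\nu_b(C_i)$. By \eqref{eq:F} and Fenchel's equality,
\[
\tfrac12F(b)=\Phi(\psi)-\Phi(0)-\langle\bar\mu,\psi\rangle=\Phi^*(\bar\mu)-\Phi^*(\bar\nu)-\langle\nabla\Phi^*(\bar\nu),\bar\mu-\bar\nu\rangle.
\]
The matrix $\operatorname{diag}(1/w_i)$ is the Hessian of $\sum_iw_i\log w_i$. Taylor's formula on the segment from $\bar\nu$ to $\bar\mu$, followed by Jensen's inequality, thus gives
\[
\tfrac12F(b)\le\frac1\gamma\sum_i\bar\mu_i\,\omega(\bar\nu_i/\bar\mu_i)\le\frac1\gamma\,G(b).
\]

\emph{General admissible $b$.} We first show that $u\in L^1(\mu)$. Let $w=\min(u,N)$, $X=\int w\,\dd\mu$ and $Y=|\pi_{wa}|\le|\pi_b|$. Apply \eqref{eq:gamma} to the measure $(1+w)a$ and the function $\varphi=(1-w)/(1+w)$. As $|\varphi|\le1$, we obtain
\[
1-2X+Y\ge-(1-\gamma)(1+2X+Y).
\]
Hence $X\le(1+|\pi_b|)/\gamma$, and we let $N\to\infty$.

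Now choose simple functions $\psi_N\to\psi$, with $\psi_N(x)$ between $0$ and $\psi(x)$. Then $e^{\psi_N}\le1+u$ and $-P|\psi|\le\log Pe^{\psi_N}\le Pu$. The function $(1+u(x))(1+u(y))$ is $\pi_a$-integrable. By dominated convergence in \eqref{eq:F} and \eqref{eq:G}, we have $F(e^{\psi_N}a)\to F(b)$ and $G(e^{\psi_N}a)\to G(b)$. This proves $\gamma F\le2G$.

\emph{Converse.} Let $\gamma<1$. By definition, there are finitely supported measures $a$ such that $P_a$ has an eigenvalue $\lambda$ arbitrarily close to $\gamma-1$. Since $k(x,x)>0$, we have $\lambda>-1$. Normalize $a$ so that $|\pi_a|=1$, put $\mu=\nu_a$, and let $\varphi$ be a corresponding eigenfunction of unit norm in $L^2(\mu)$. For $\psi_0=s\varphi$, equation \eqref{eq:psi} gives $\psi_1=\frac12(1-\lambda)s\varphi+O(s^2)$. Expanding $F=\iint\omega(e^{\psi(x)+\psi(y)})\,\dd\pi_a$, we find
\[
F(b_0)=(1+\lambda)s^2+O(s^3),\qquad F(b_1)=\Big(\frac{1-\lambda}2\Big)^2(1+\lambda)s^2+O(s^3).
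\]
Let $s\to0$, and then $\lambda\to\gamma-1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cells}]
Fix a finitely supported $b$ and a function $\varphi$. Let $Q$ be the left side of \eqref{eq:gamma}, and put $S=\sum_Cb(C)\int_C\varphi^2\,\dd b$. Keeping only the pairs within one cell gives
\[
Q\ge\kappa\sum_C\Big(2b(C)\int_C\varphi^2\,\dd b+2\Big(\int_C\varphi\,\dd b\Big)^2\Big)\ge2\kappa S.
\]
Let $\Omega$ be the set of pairs $(x,y)$ for which the cell of $x$ has at least as much $b$-mass as the cell of $y$. Then $\iint_\Omega\varphi(x)^2\,\dd\pi_b\le\Gamma S$. On $\Omega$ we use
\[
\varphi(x)^2+\varphi(y)^2\le2\big(\varphi(x)+\varphi(y)\big)^2+3\varphi(x)^2.
\]
Off $\Omega$ we use the same inequality with $x$ and $y$ exchanged. Since $\pi_b$ is symmetric and $\Gamma\ge\kappa$,
\[
2\int\varphi^2\,\dd\nu_b\le2Q+6\Gamma S\le\Big(2+\frac{3\Gamma}\kappa\Big)Q\le\frac{5\Gamma}\kappa\,Q.\qedhere
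\]
\end{proof}

\end{document}
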